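\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\lrank}{\texttt{LineRank}}

\title{Online Learning to Rank by Perturbing the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retrieval system with many items often shows the $K$ items of highest linear score, so that the learner controls a weight vector in $\R^d$ and cannot edit the list. We show that this is enough for learning to rank in the general click model of Li, Lattimore and Szepesv\'ari, where the examination probability of a position is an unknown function of the items above it. A polynomial-time algorithm that explores only by randomising its weights has regret $\tilde O(K^{3/2}d\sqrt T)$, even when an adversary changes the items and the examination function in every round. For a fixed problem and large $T$, the minimax regret of learners that choose only weights is $\tilde\Theta(K\sqrt{dT})$. Both upper bounds assume that the attractiveness of the best $K$ items is bounded away from zero. They rest on two inequalities for arrangements of lines. Finally, treating the number of clicks as a black-box function of the weights cannot give such rates: it costs $\Omega(T^{1-1/(2K)})$.
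\end{abstract}

\section{Introduction}

Consider a search engine that holds up to $L$ items, each described by a vector in $\R^d$. Given weights $w\in\R^d$, it displays the $K$ items with the largest scores $\ip{a,w}$, in order. A learner wants to tune $w$ from the clicks of $T$ successive users while losing as few clicks as possible. We call the learner \emph{score-based} if choosing $w$ is all that it can do. This is the natural interface when lists come from an inner-product index.

Perturbing the weights is one of the oldest approaches to online ranking \citep{YJ09}. The algorithms with guarantees under unknown click models explore differently: they hold the top of the list fixed and insert or shuffle items below it \citep{ZTG17,LKLS18,LLS19}. Two obstacles suggest that such editing might be necessary.

(a) A change of weights moves the whole list. The probability that a position is examined depends in an unknown way on the items above it. When the item in position $k$ changes together with those above it, a change in clicks cannot be attributed to that item.

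(b) The first position is free of this confounding, but only extreme points of the item set can be put there. Weights that make the first position informative about the items further down may also produce a poor list.

We show that the geometry of sorting overcomes both obstacles. As $w$ moves along a line, the set of items above position $k$ can change only when the $k$th score touches the $(k-1)$st. This ties each position to the one above it. We deduce that whenever the choice of weights matters, the same line offers an informative comparison between two items that follow the same set of items.

\paragraph{Contribution}
We work in the click model of \citet{LLS19}. In this summary and in Table~\ref{tab}, the $K$th best item has attractiveness at least a constant, and $\tilde O$ hides powers of $\log(LT)$.
\begin{itemize}
\item We give a score-based algorithm, \lrank, with regret $\tilde O(K^{3/2}d\sqrt T)$ (Theorem~\ref{thm:main}). It picks its weights without looking at the items, and makes $O(K\log L)$ retrieval calls per round in expectation. The items may change in every round, a case that \citet{LLS19} list as open. With no lower bound on attractiveness the regret is of order at most $T^{3/4}$, up to logarithms.
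\item For a fixed problem we determine the minimax regret of score-based learners. Up to logarithms and lower-order terms it is $K\sqrt{dT}$ (Theorems~\ref{thm:opt} and~\ref{thm:lower}). So the rate of \texttt{RecurRank} can be had without editing any list, and no such learner can improve on it. The algorithm behind this upper bound is not polynomial-time.
\item A learner that sees only the total number of clicks suffers regret $\Omega(T^{1-1/(2K)})$ on problems where \lrank{} has regret $\tilde O(\sqrt T)$ (Theorem~\ref{thm:total}). The freedom to edit lists can be given up, but the record of where users clicked cannot.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Regret bounds for ranking with features. Lower-order terms are omitted.}\label{tab}
\begin{tabular}{llcl}
\toprule
 & Click model & Score-based & Regret\\
\midrule
\citet{ZCT21} & cascade & yes & $\tilde O(K^{3/2}d\sqrt T)$\\
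\citet{VSSS22} & cascade & no & $\tilde O(\sqrt{d(d+K)T})$\\
\citet{LLZ18} & dependent click & no & $\tilde O(K^{3/2}d\sqrt T)$\\
\citet{LLS19} & general, fixed & no & $\tilde O(K\sqrt{dT})$\\
\midrule
Theorem~\ref{thm:main} & general, changing & yes & $\tilde O(K^{3/2}d\sqrt T)$\\
Theorems~\ref{thm:opt} and~\ref{thm:lower} & general, fixed & yes & $\tilde\Theta(K\sqrt{dT})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work}
Dueling bandit gradient descent \citep{YJ09} perturbs the weights and compares the two resulting lists by interleaving. Its $T^{3/4}$ regret bound assumes a concave and Lipschitz utility, and \citet{OR19} showed that these assumptions fail for linear rankers. Thompson sampling is score-based, and has been analysed when the learner observes which items were examined \citep{WKA15,ZCT21}. \citet{JW22} use perturbed rankers to detect uncertain pairs, which they then order at random. Their bounds are gap-dependent and assume a logistic model for pairwise feedback. We know of no earlier regret bound for a score-based learner in a general click model.

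General click models were introduced by \citet{ZTG17} and \citet{LKLS18}, and combined with features by \citet{LLS19}, which is the closest work. The proof of Theorem~\ref{thm:opt} borrows from it the use of phases and $G$-optimal designs.

Several other ingredients are known. Removing position bias by randomised pairs goes back to \citet{RJ06}, and a pair is weighed against its reversal by \citet{OR18}. \citet{AZW19} use the disagreements between rankers as interventions in the position-based model. Cancelling a multiplicative nuisance against matched controls is the idea of partial likelihood \citep{Cox72}. Our update is an online Newton step \citep{HAK07}, used for confidence sets as in \citet{JBNW17}. The treatment of Gaussian perturbations through a convex value function follows \citet{AG13} and \citet{AL17}. The new ingredients are Lemmas~\ref{lem:level} and~\ref{lem:sup}, and the way that \lrank{} finds its pairs after the list has been shown.

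\section{Preliminaries}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $\norm{x}_V^2=x^\top Vx$. The pseudoinverse of $V$ is $V^\dagger$. The letter $C$ without subscripts denotes a universal constant that may change from line to line. We assume $T\ge2$.

\paragraph{Problem setup}
In round $t\in[T]$ there is a set $\cL_t$ of at least $K$ and at most $L$ labelled items. Each has a feature vector in the unit ball of $\R^d$, for which we use the same symbol. Different items may have equal features. The attractiveness of item $a$ is $\alpha(a)=\ip{a,\theta_*}\in[0,1]$, where $\theta_*$ is unknown and $\norm{\theta_*}\le1$.

A ranking $A$ is a list of $K$ distinct items. Its \emph{prefix} at position $k$ is the set $A(<k)=\{A(1),\dots,A(k-1)\}$. Let $A^w$ be the list of the $K$ items of $\cL_t$ with the largest scores $\ip{a,w}$, in decreasing order, with ties broken by label. A score-based learner submits a vector $w$, the user is shown $A_t=A^w$, and the learner observes the clicks $C_t\in\{0,1\}^K$. Conditionally on everything that precedes them, including the learner's randomisation,
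\[
\PP(C_{tk}=1)=v_t(A_t,k),\qquad\text{where}\quad v_t(A,k)=\chi_t(A(<k))\,\alpha(A(k)).
\]
Clicks within a round may be dependent. The examination function $\chi_t\ge0$ is unknown. The pair $(\cL_t,\chi_t)$ may depend on the past, but not on the learner's randomisation in round $t$. We call the problem \emph{fixed} if this pair is the same in all rounds.

Let $A_t^*=A^{\theta_*}=(a^*_{t1},\dots,a^*_{tK})$ and $\chi^*_{tk}=\chi_t(A^*_t(<k))$. The assumptions are those of \citet{LLS19}. They cover the cascade, position-based and document-based models.

\begin{assumption}\label{as:set}
Examination depends only on the prefix as a set, as written above, and $\chi_t(\emptyset)=1$.
\end{assumption}
\begin{assumption}\label{as:dec}
For every ranking $A$, the sequence $k\mapsto\chi_t(A(<k))$ is nonincreasing.
\end{assumption}
\begin{assumption}\label{as:min}
For every ranking $A$ and position $k$, $\chi_t(A(<k))\ge\chi^*_{tk}$.
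\end{assumption}

In a fixed problem $\chi(\emptyset)=1$ is only a normalisation, since a constant can be absorbed in $\theta_*$.

\paragraph{The learning objective}
The regret is
\[
R_T=\E\Big[\sum_{t=1}^T\sum_{k=1}^K\big(v_t(A^*_t,k)-v_t(A_t,k)\big)\Big].
\]
By Assumption~\ref{as:min},
\begin{equation}\label{eq:pos}
v_t(A_t^*,k)-v_t(A,k)\le\chi^*_{tk}\big(\alpha(a^*_{tk})-\alpha(A(k))\big).
\end{equation}
Let $N\ge1$ be a known bound on the number of clicks in a round, and let $\Gamma$ be a bound, not necessarily known, on $\sum_k\sqrt{\chi^*_{tk}}$ for all $t$. One may always take $N=\Gamma=K$.

\paragraph{Experimental design}
We use the Kiefer--Wolfowitz theorem in the following form \citep[Chap.~21]{LS20}. Every finite nonempty $X\subset\R^d$ carries a distribution $\pi$, called a $G$-optimal design, with these properties. Its support has at most $d^2$ points and the same span as $X$, and $\norm{x}^2_{Q^\dagger}\le d$ for all $x\in X$, where $Q=\sum_x\pi(x)xx^\top$.

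\section{Algorithm}

\lrank{} (Algorithm~\ref{alg}) keeps an estimate $w_t$ and a matrix $V_t$. In most rounds it draws a random segment centred at $w_t$ and submits a uniform point of it. Afterwards it asks, for each position $k$, which item might have been shown there instead. To answer, it draws a second point of the segment, conditioned on giving the same prefix at position $k$. The item $b_k$ that this point would place at $k$ is the \emph{twin} of the displayed item $a_k$. The second list is never shown.

The algorithm has one parameter $\mu\in(0,1]$, the smallest attractiveness that it tries to rank correctly. Set
\[
\beta=1+36\log T+4d\log(1+T/d),\qquad
\Lambda=2\log\big(100(L+1)^2T\big),\qquad
p=\min\Big\{\frac12,\frac{\beta\Lambda}{\mu\sqrt T}\Big\}.
\]

\begin{algorithm}[t]
\caption{\lrank}\label{alg}
\begin{algorithmic}[1]
\STATE Set $w_1=0$ and $V_1=I$.
\FOR{$t=1,\dots,T$}
\STATE Draw $z\sim\mathcal N(0,\beta V_t^{-1})$ and, independently, a coin that lands heads with probability $p$.
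\IF{heads (an \emph{anchor round})}
\STATE Submit $z$. With $a=A_t(1)$, set $M_t=aa^\top$ and $g_t=(C_{t1}-\ip{a,w_t})\,a$.
\ELSE
\STATE (A \emph{line round}.) Draw $s$ uniformly from $[-1,1]$ and submit $w_t+sz$.
\STATE For each $k$ draw $s_k$ uniformly from $I_k=\{s'\in[-1,1]:A^{w_t+s'z}(<k)=A_t(<k)\}$.
\STATE Let $a_k=A_t(k)$, $b_k=A^{w_t+s_kz}(k)$, $\hat a_k=\ip{a_k,w_t}$ and $\hat b_k=\ip{b_k,w_t}$. With $0/0=0$, set
\[
x_k=\frac{\hat b_ka_k-\hat a_kb_k}{|\hat a_k|+|\hat b_k|},\quad
y_k=\frac{\hat b_k}{|\hat a_k|+|\hat b_k|},\quad
M_t=\frac1N\sum_kC_{tk}x_kx_k^\top,\quad
g_t=\frac2N\sum_kC_{tk}y_kx_k .
\]
\ENDIF
\STATE Set $V_{t+1}=V_t+M_t$. Let $w_{t+1}$ be the projection of $w_t+V_{t+1}^{-1}g_t$ onto the Euclidean unit ball in the norm $\norm{\cdot}_{V_{t+1}}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Given $z$ and the prefix, $a_k$ and $b_k$ are independent and identically distributed, and they would be examined with the same probability. That probability therefore scales the expected update without changing its sign. The algorithm never estimates it.
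\end{remark}

\begin{remark}
Twins reveal only ratios of attractiveness. The anchor rounds, of which there are about $pT$, supply a rough estimate of the scale.
\end{remark}

\paragraph{Running time}
Twins are needed only for clicked positions. The set $I_k$ is an interval containing $s$, so it can be sampled exactly by shrinkage \citep{Nea03}. Start with the bracket $[-1,1]$, draw a uniform point of the bracket, and test it with one retrieval call. If the point is not in $I_k$, cut the bracket there, keep the part containing $s$, and repeat. Counting the length as zero after acceptance, each step reduces the expected length of the bracket by at least a quarter. The expected number of calls is thus $O(1+\log(2/|I_k|))$. The ranking is constant on each of $O(L^2)$ intervals covering $[-1,1]$, so $\E\max_k\log(2/|I_k|)=O(\log L)$. A round therefore takes $O(N\log L)$ retrieval calls in expectation, $O(Nd^2+d^3)$ arithmetic operations, and a one-dimensional search for the projection.

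\section{Regret Analysis}

\begin{theorem}\label{thm:main}
For every $\mu\in(0,1]$, the regret of \lrank{} satisfies
\[
R_T\le\frac{C\,\Gamma\sqrt N}{\mu}\,d\sqrt T\,\log(T)\log(LT)
+\E\Big[\sum_{t=1}^T\ \sum_{k:\,\alpha(a^*_{tk})<\mu}v_t(A^*_t,k)\Big].
\]
\end{theorem}

If $\alpha(a^*_{tK})\ge\mu$ in every round, the last term vanishes and $R_T=\tilde O(K^{3/2}d\sqrt T/\mu)$. If moreover users follow the cascade model, then $N=1$ and $\Gamma=2/\mu$ are valid, and the bound does not depend on $K$. In general the last term is at most $\mu\Gamma T$, and tuning $\mu$ gives $R_T=\tilde O(\Gamma N^{1/4}d^{1/2}T^{3/4})$ under Assumptions~\ref{as:set}--\ref{as:min} alone.

The proof uses two lemmas, which are proved in Appendix~\ref{app:lem}. The first is the key step. It bounds the convexity of the $k$th largest score along a segment by the differences between items and their twins.

\begin{lemma}\label{lem:level}
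Fix a finite item set and $w,z\in\R^d$. Write $A_s=A^{w+sz}$, and let $\lambda_k(s)=\ip{A_s(k),w+sz}$ be the $k$th largest score. Let $s$ be uniform on $[-1,1]$ and, given $s$, let $s_i$ be uniform on $\{s'\in[-1,1]:A_{s'}(<i)=A_s(<i)\}$. Then for every $k\in[K]$,
\[
\lambda_k(1)+\lambda_k(-1)-2\lambda_k(0)\le\Big(2\sum_{i=1}^k\E\,\ip{A_s(i)-A_{s_i}(i),z}^2\Big)^{1/2}.
\]
\end{lemma}

The inequality does not involve the number of items or the number of prefixes. It uses only positions $i\le k$, which matters because later positions may never be examined.

\begin{lemma}\label{lem:est}
Let $\tau_t=\tr(V_t^{-1}M_t)$. Then $\sum_{t=1}^T\tau_t\le\beta/2$. With probability at least $1-1/T$ we have $\norm{\theta_*-w_t}^2_{V_t}\le\beta$ for all $t\in[T]$.
\end{lemma}

\begin{definition}
Let $\varepsilon=\mu/(8\sqrt{\beta\Lambda})$. Round $t$ is \emph{wide} if $\norm{a}_{V_t^{-1}}>\varepsilon$ for some $a\in\cL_t$. It is \emph{good} if it is not wide and $\norm{\theta_*-w_t}^2_{V_t}\le\beta$.
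\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The regret of a round is at most $\Gamma$. The theorem is therefore immediate if $p=1/2$, and we assume $p=\beta\Lambda/(\mu\sqrt T)$.

Fix a round $t$. Let $\E_t$ condition on the past and on $(\cL_t,\chi_t)$. Write $w=w_t$, $\delta=\theta_*-w$ and $|x|_t=\norm{x}_{V_t^{-1}}$. The weights $\omega_k=\chi^*_{tk}\one\{\alpha(a^*_{tk})\ge\mu\}$ are nonnegative and nonincreasing. Define
\[
\phi(A)=\sum_k\omega_kA(k),\qquad\Phi(u)=\max_A\ip{\phi(A),u}=\ip{\phi(A^u),u},\qquad
\rho_t=\Phi(\theta_*)-\ip{\phi(A_t),\theta_*}.
\]
Then $0\le\rho_t\le\Gamma$. By \eqref{eq:pos} it suffices to bound $\E\sum_t\rho_t$ by the first term in the theorem.

Let $\cE$ be the event that $|\ip{a-b,z}|\le\sqrt{\beta\Lambda}\,|a-b|_t$ for all $a,b\in\cL_t\cup\{0\}$. It is symmetric in $z$, and fails with probability at most $1/(100T)$. A standard Gaussian exceeds $1$ with probability more than $0.158$. Hence for every vector $x$ that does not depend on $z$,
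\begin{equation}\label{eq:anti}
\PP_t\big(\cE\text{ holds and }\ip{x,z}\ge\sqrt\beta\,|x|_t\big)\ge1/7 .
\end{equation}

\emph{Step 1: few rounds are wide.}
Suppose that $b\in\cL_t$ has $|b|_t>\varepsilon$. In an anchor round the first item $a$ satisfies $\ip{a,z}\ge\ip{b,z}$. On the event in \eqref{eq:anti} with $x=b$, this gives $\tau_t=|a|_t^2\ge\varepsilon^2/\Lambda$. So $\E_t\tau_t\ge p\varepsilon^2/(7\Lambda)$ in every wide round. By Lemma~\ref{lem:est}, the expected number of rounds that are not good is at most
\begin{equation}\label{eq:wide}
1+\frac{7\Lambda\beta}{2p\varepsilon^2}=1+\frac{224\,\beta\Lambda\sqrt T}{\mu}.
\end{equation}
In Steps 2 and 3 the round is good, and expectations are also conditioned on its being a line round.

\emph{Step 2: from regret to a second difference.}
Let $\phi_0=\phi(A^w)$ and $G(u)=\Phi(w+u)-\ip{\phi_0,w+u}$. This function is convex and nonnegative, and $G(0)=0$. Let
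\[
H(u)=G(u)+G(-u)=\Phi(w+u)+\Phi(w-u)-2\Phi(w).
\]
Since $\theta_*=2w-(w-\delta)$, we have $\ip{\phi(A_t),\theta_*}\ge2\ip{\phi(A_t),w}-\Phi(w-\delta)$. Hence
\[
\rho_t\le H(\delta)+2\ip{\phi_0-\phi(A_t),w}.
\]
The list $A_t$ maximises $\ip{\phi(\cdot),w+sz}$, so for almost every $s$,
\[
\ip{\phi_0-\phi(A_t),w}\le s\ip{\phi(A_t)-\phi_0,z}\le\Big|\frac{d}{ds}G(sz)\Big| .
\]
The average of the right-hand side over $s\in[-1,1]$ is $H(z)/2$. Thus $\E_t[\rho_t\mid z]\le H(\delta)+H(z)$.

For $u=\pm\delta$, write $G(u)=\ip{x,w+u}$ with $x=\phi(A^{w+u})-\phi_0$. As the round is good, $\ip{x,u}\le\sqrt\beta\,|x|_t$. On the event in \eqref{eq:anti} we get $G(z)\ge\ip{x,w+z}\ge G(u)$. So $G(\pm\delta)\le7\,\E_t[G(z)\one_\cE]$, and by symmetry $H(\delta)\le7\,\E_t[H(z)\one_\cE]$. Bounding $\rho_t$ by $\Gamma$ outside $\cE$,
\begin{equation}\label{eq:second}
\E_t\rho_t\le8\,\E_t[H(z)\one_\cE]+\Gamma/T .
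\end{equation}

\emph{Step 3: from the second difference to information.}
We have $\Phi(w+sz)=\sum_k\omega_k\lambda_k(s)$. Lemma~\ref{lem:level}, together with $\omega_k\le\omega_i$ for $i\le k$, gives
\begin{equation}\label{eq:H}
H(z)\le\sum_k\omega_k\Big(2\sum_{i\le k}\E_t[\ip{a_i-b_i,z}^2\mid z]\Big)^{1/2}
\le\Gamma\Big(2\sum_i\omega_i\,\E_t[\ip{a_i-b_i,z}^2\mid z]\Big)^{1/2}.
\end{equation}
Suppose that $\cE$ holds and $\omega_i>0$. Every item $a$ has $|\ip{a,\delta}|\le\mu/8$ and $|\ip{a,z}|\le\mu/8$. At least $i$ items have attractiveness $\mu$ or more, so $\lambda_i\ge3\mu/4$ on $[-1,1]$. It follows that $\alpha(a_i)$, $\hat a_i$ and $\hat b_i$ are all at least $\mu/2$. In particular,
\[
x_i=\frac{a_i-b_i}2-\frac{\hat a_i-\hat b_i}{\hat a_i+\hat b_i}\cdot\frac{a_i+b_i}2 .
\]
Neither $a_i$ nor $b_i$ belongs to their common prefix. So the score of $a_i$ is at least that of $b_i$ at $s$, and at most that of $b_i$ at $s_i$. The two scores agree somewhere in $[-1,1]$, whence
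\[
|\hat a_i-\hat b_i|\le|\ip{a_i-b_i,z}|\le\sqrt{\beta\Lambda}\,|a_i-b_i|_t .
\]
Therefore $|x_i|_t\ge(\frac12-\sqrt{\beta\Lambda}\,\varepsilon/\mu)\,|a_i-b_i|_t=\frac38|a_i-b_i|_t$, and $\ip{a_i-b_i,z}^2\le8\beta\Lambda|x_i|_t^2$. Given $z$, $s$ and $s_i$, position $i$ is clicked with probability at least $\omega_i\mu/2$. Since $\tau_t=\frac1N\sum_iC_{ti}|x_i|_t^2$, inequality \eqref{eq:H} yields
\begin{equation}\label{eq:info}
H(z)^2\le\frac{32\,\Gamma^2N\beta\Lambda}{\mu}\,\E_t[\tau_t\mid z]\qquad\text{on }\cE .
\end{equation}

\emph{Step 4: summing over rounds.}
Remove the conditioning on the coin. By \eqref{eq:second}, \eqref{eq:info} and Jensen's inequality, every good round has
\[
\E_t\rho_t\le p\Gamma+\Gamma/T+46\,\Gamma\sqrt{N\beta\Lambda\,\E_t[\tau_t]/\mu}.
\]
Cauchy--Schwarz and Lemma~\ref{lem:est} give $\E\sum_t\sqrt{\E_t\tau_t}\le\sqrt{T\beta/2}$. Adding the rounds counted in \eqref{eq:wide},
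\[
\E\sum_t\rho_t\le2\Gamma+\frac{225\,\Gamma\beta\Lambda\sqrt T}{\mu}+33\,\Gamma\beta\sqrt{\frac{N\Lambda T}{\mu}} .
\]
The theorem follows because $\beta\le Cd\log T$ and $\Lambda\le C\log(LT)$.
\end{proof}

\section{Minimax Regret}

In a fixed problem the learner can study the items in advance and choose which comparisons to make. This removes the factor $\sqrt{dN}$ and takes $\mu$ out of the leading term.

\begin{theorem}\label{thm:opt}
For every $\mu\in(0,1]$ there is a score-based learner whose regret on every fixed problem with $\alpha(a_K^*)\ge\mu$ satisfies
\[
R_T\le CK\sqrt{dT\log(LT)}\,\log^2T+CK^2d^3\mu^{-2}\log(LT)\log^5T .
\]
\end{theorem}

The proof is in Appendix~\ref{app:opt}. It uses a counterpart of Lemma~\ref{lem:level} in which the sum over positions is replaced by a maximum.

\begin{lemma}\label{lem:sup}
Use the notation of Lemma~\ref{lem:level}, and let $j\in[K]$ and $\epsilon\in(0,1]$. Suppose that $|\ip{A_s(k)-A_{s'}(k),z}|\le\eta$ whenever $k\le j$, $s,s'\in[-\epsilon,1]$ and $A_s(<k)=A_{s'}(<k)$. Then
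\[
\lambda_j(1)-\ip{A_0(j),w+z}\le4\eta/\epsilon .
\]
\end{lemma}

The leading term of Theorem~\ref{thm:opt} is optimal up to logarithms, even when the $K$ clicks of a round are independent. The reason is that the examination function can make all positions but the first uninformative until the best list is found.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $d\ge1+16\log(Kd)$, $L=K^2d$ and $T\ge d$. For every score-based learner there is a fixed problem with $\alpha(a_K^*)\ge1/2$ and conditionally independent clicks on which $R_T\ge K\sqrt{dT}/300$.
\end{theorem}

A simpler way to tune the weights would be to run a black-box optimiser on the number of clicks, as in an A/B test. No method of that kind achieves a $\sqrt T$ rate.

\begin{theorem}\label{thm:total}
Let $K\ge2$, $L=T\ge\max\{K,4\}$ and $d\ge1+16\log T$. Consider any learner that may show arbitrary rankings but observes only $\sum_kC_{tk}$. There is a fixed problem with $\alpha(a_K^*)\ge3/8$, $N=1$ and $\Gamma=2$ on which $R_T\ge T^{1-1/(2K)}/144$.
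\end{theorem}

With $d=O(\log T)$, Theorem~\ref{thm:main} gives regret $\tilde O(\sqrt T)$ on these problems. Both lower bounds are proved in Appendix~\ref{app:lower}.

\section{Discussion}

\paragraph{Assumptions}
Beyond the model of \citet{LLS19} we use bounded norms and, for the $\sqrt T$ rates, a known lower bound $\mu$ on the attractiveness of the $K$th best item. The other items may have attractiveness zero. The bound $\mu$ is used to convert ratios of attractiveness into differences, and plays no part in the two geometric lemmas. We do not know whether a score-based learner can achieve a $\sqrt T$ rate uniformly in $\mu$.

\paragraph{Lower bounds}
Theorem~\ref{thm:lower} uses items with equal features and the fixed rule for breaking ties. It concerns score-based learners only, and says nothing about the minimax regret of learners that edit lists.

\paragraph{Open questions}
The bound for \lrank{} exceeds the minimax rate for fixed problems by a factor of up to $\sqrt{dK}$, and we do not know whether a polynomial-time score-based algorithm attains that rate. It would also be interesting to treat nonlinear scorers. Lemma~\ref{lem:level} needs only that scores are affine along the segment, so it applies to mixtures of any two scoring functions.

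\begin{thebibliography}{99}\small
\bibitem[Abeille and Lazaric(2017)]{AL17} M.~Abeille and A.~Lazaric. Linear Thompson sampling revisited. \emph{AISTATS}, 2017.
\bibitem[Agarwal et~al.(2019)]{AZW19} A.~Agarwal, I.~Zaitsev, X.~Wang, C.~Li, M.~Najork and T.~Joachims. Estimating position bias without intrusive interventions. \emph{WSDM}, 2019.
\bibitem[Agrawal and Goyal(2013)]{AG13} S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. \emph{ICML}, 2013.
\bibitem[Cox(1972)]{Cox72} D.~R. Cox. Regression models and life-tables. \emph{J. Royal Statistical Society B}, 34, 1972.
\bibitem[Hazan et~al.(2007)]{HAK07} E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem[Jia and Wang(2022)]{JW22} Y.~Jia and H.~Wang. Scalable exploration for neural online learning to rank with perturbed feedback. arXiv:2206.05954, 2022.
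\bibitem[Jun et~al.(2017)]{JBNW17} K.-S. Jun, A.~Bhargava, R.~Nowak and R.~Willett. Scalable generalized linear bandits: Online computation and hashing. \emph{NeurIPS}, 2017.
\bibitem[Lattimore et~al.(2018)]{LKLS18} T.~Lattimore, B.~Kveton, S.~Li and Cs.~Szepesv\'ari. TopRank: A practical algorithm for online stochastic ranking. \emph{NeurIPS}, 2018.
\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20} T.~Lattimore and Cs.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Li et~al.(2019)]{LLS19} S.~Li, T.~Lattimore and Cs.~Szepesv\'ari. Online learning to rank with features. \emph{ICML}, 2019. arXiv:1810.02567.
\bibitem[Liu et~al.(2018)]{LLZ18} W.~Liu, S.~Li and S.~Zhang. Contextual dependent click bandit algorithm for web recommendation. \emph{COCOON}, 2018.
\bibitem[Neal(2003)]{Nea03} R.~M. Neal. Slice sampling. \emph{Annals of Statistics}, 31, 2003.
\bibitem[Oosterhuis and de~Rijke(2018)]{OR18} H.~Oosterhuis and M.~de~Rijke. Differentiable unbiased online learning to rank. \emph{CIKM}, 2018.
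\bibitem[Oosterhuis and de~Rijke(2019)]{OR19} H.~Oosterhuis and M.~de~Rijke. Optimizing ranking models in an online setting. \emph{ECIR}, 2019. arXiv:1901.10262.
\bibitem[Radlinski and Joachims(2006)]{RJ06} F.~Radlinski and T.~Joachims. Minimally invasive randomization for collecting unbiased preferences from clickthrough logs. \emph{AAAI}, 2006.
\bibitem[Vial et~al.(2022)]{VSSS22} D.~Vial, S.~Sanghavi, S.~Shakkottai and R.~Srikant. Minimax regret for cascading bandits. \emph{NeurIPS}, 2022.
\bibitem[Wen et~al.(2015)]{WKA15} Z.~Wen, B.~Kveton and A.~Ashkan. Efficient learning in large-scale combinatorial semi-bandits. \emph{ICML}, 2015.
\bibitem[Yue and Joachims(2009)]{YJ09} Y.~Yue and T.~Joachims. Interactively optimizing information retrieval systems as a dueling bandits problem. \emph{ICML}, 2009.
\bibitem[Zhong et~al.(2021)]{ZCT21} Z.~Zhong, W.~C. Cheung and V.~Y.~F. Tan. Thompson sampling algorithms for cascading bandits. \emph{JMLR}, 22, 2021.
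\bibitem[Zoghi et~al.(2017)]{ZTG17} M.~Zoghi, T.~Tunys, M.~Ghavamzadeh, B.~Kveton, Cs.~Szepesv\'ari and Z.~Wen. Online learning to rank in stochastic click models. \emph{ICML}, 2017.
\end{thebibliography}

\appendix

\section{Proofs of Technical Lemmas}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
We work in $L^2$ of the uniform distribution on $[-1,1]$ and ignore finite sets of points. The function $\lambda_k$ is continuous and piecewise linear, with derivative $q_k(s)=\ip{A_s(k),z}$.

For any two items, the set of $s$ at which the first precedes the second is an interval. So the set on which $A_s(<k)$ takes a given value is also an interval, which we call a \emph{cell} of position $k$. Let $\Pi_k$ be the operator that averages a function over each such cell. It is an orthogonal projection, and it maps nonincreasing functions to nonincreasing functions. Put $\xi_k=q_k-\Pi_kq_k$. Given the cell, $s$ and $s_k$ are independent and uniform on it, so
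\begin{equation}\label{eq:xi}
\E\,\ip{A_s(k)-A_{s_k}(k),z}^2=2\norm{\xi_k}^2 .
\end{equation}

We show by induction that there is a nonincreasing function $c_k$ with
\begin{equation}\label{eq:cone}
\norm{q_k-c_k}^2\le\sum_{i\le k}\norm{\xi_i}^2 .
\end{equation}
Position $1$ has a single cell, so we may take the constant $c_1=\Pi_1q_1$. For $k\ge2$ let $h=\lambda_{k-1}-\lambda_k\ge0$. Wherever $h>0$, the prefix $A_s(<k)$ is locally constant. Hence $h$ vanishes at every boundary between two cells of position $k$. If there are at least two cells, the average of $h'$ is therefore nonpositive on the first cell, nonnegative on the last, and zero on all others. If there is one cell, $\Pi_kh'$ is constant. In both cases $\Pi_kh'$ is nondecreasing, and so
\[
c_k=\Pi_kc_{k-1}-\Pi_kh'
\]
is nonincreasing. Since $h'=q_{k-1}-q_k$,
\[
q_k-c_k=\xi_k+\Pi_k(q_{k-1}-c_{k-1}).
\]
The two terms are orthogonal and $\Pi_k$ is a contraction, which proves \eqref{eq:cone}.

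As $c_k$ is nonincreasing, $\E[\operatorname{sign}(s)c_k(s)]\le0$. Thus
\[
\tfrac12\big(\lambda_k(1)+\lambda_k(-1)-2\lambda_k(0)\big)=\E[\operatorname{sign}(s)q_k(s)]\le\norm{q_k-c_k}.
\]
Combining this with \eqref{eq:xi} and \eqref{eq:cone} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
In a line round $\norm{x_k}\le1$, $|y_k|\le1$ and $\sum_kC_{tk}\le N$. In an anchor round $|C_{t1}-\ip{a,w_t}|\le2$. In both cases, by Cauchy--Schwarz,
\begin{equation}\label{eq:gM}
\tr M_t\le1\qquad\text{and}\qquad g_tg_t^\top\preceq4M_t .
\end{equation}
Concavity of $\log\det$ gives $\tr(V_{t+1}^{-1}M_t)\le\log\det V_{t+1}-\log\det V_t$, so
\begin{equation}\label{eq:logdet}
\sum_{t=1}^T\tr(V_{t+1}^{-1}M_t)\le d\log(1+T/d).
\end{equation}
Since $M_t\preceq I\preceq V_t$, we have $V_t^{-1}\preceq2V_{t+1}^{-1}$. The first claim follows.

Let $\delta_t=\theta_*-w_t$ and $m_t=\delta_t^\top M_t\delta_t\in[0,4]$. We claim that
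\begin{equation}\label{eq:drift}
\E_t\ip{g_t,\delta_t}\ge\E_tm_t .
\end{equation}
Conditionally on an anchor round there is equality, because $\chi_t(\emptyset)=1$. In a line round, fix $k$ and condition on $z$ and on the prefix $P=A_t(<k)$. The pair $(a_k,b_k)$ is then exchangeable, and exchanging its members changes the sign of $x_k$. Also $\ip{x_k,w_t}=0$, so $\ip{x_k,\delta_t}=\ip{x_k,\theta_*}$. Averaging over the exchange,
\begin{align*}
\E[C_{tk}y_k\ip{x_k,\delta_t}]
&=\chi_t(P)\,\E\Big[\frac{\hat b_k\alpha(a_k)}{|\hat a_k|+|\hat b_k|}\ip{x_k,\theta_*}\Big]
=\frac{\chi_t(P)}2\,\E\Big[\frac{\hat b_k\alpha(a_k)-\hat a_k\alpha(b_k)}{|\hat a_k|+|\hat b_k|}\ip{x_k,\theta_*}\Big]\\
&=\frac{\chi_t(P)}2\,\E\ip{x_k,\theta_*}^2\ \ge\ \frac12\,\E[C_{tk}\ip{x_k,\delta_t}^2].
\end{align*}
Summing over $k$ proves \eqref{eq:drift}.

Let $X_t=m_t-2\ip{g_t,\delta_t}$. Then $\E_tX_t\le-\E_tm_t$, and \eqref{eq:gM} gives $|X_t|\le6\sqrt{m_t}\le12$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E_te^{X_t/36}\le1$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-1/T$ all partial sums of the $X_t$ are at most $36\log T$. The projection does not increase the distance to $\theta_*$, so
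\[
\norm{\delta_{t+1}}^2_{V_{t+1}}\le\norm{\delta_t-V_{t+1}^{-1}g_t}^2_{V_{t+1}}
=\norm{\delta_t}^2_{V_t}+X_t+\norm{g_t}^2_{V_{t+1}^{-1}}.
\]
Sum over $t$ and use $\norm{\delta_1}_{V_1}\le1$, \eqref{eq:gM} and \eqref{eq:logdet}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sup}]
Give item $a$ the line $\sigma_a(s)=\ip{a-A_0(j),w+sz}$, and let $q_a$ be its slope. These lines are ordered in the same way as the scores. Let
\[
U=A_0(<j),\qquad f=\max_{a\notin U}\sigma_a,\qquad P(s)=\{a:\sigma_a(s)>f(s)\}\subseteq U .
\]
The function $f$ is convex and nonnegative, and $f(0)=0$. Since $|U|=j-1$, the quantity to be bounded is at most $f(1)$. The set $P(s)$ is the prefix of $A_s$ at some position $k\le j$, and the line of the next item has value $f(s)$ at $s$.

We first show that for $s_0\in(-\epsilon,1)$,
\begin{equation}\label{eq:cross}
\sigma_a(s_0)=f(s_0)\quad\Longrightarrow\quad|q_a-f'(s_0\pm)|\le\eta,
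\end{equation}
where $f'(s_0\pm)$ are the one-sided derivatives. The set $P(s_0)$ remains a prefix near $s_0$. Among the lines through $(s_0,f(s_0))$, the item that follows this prefix has the smallest slope just to the left of $s_0$, and the largest slope just to the right. By hypothesis these two slopes differ by at most $\eta$. Both $q_a$ and $f'(s_0\pm)$ lie between them, which proves \eqref{eq:cross}.

For $a\in U$ the function $\sigma_a-f$ is concave and is nonnegative at $0$. So $P(s)$ can only shrink as $s$ increases in $(0,1]$. Let $s_1\in[0,1)$ be the least number such that $P$ is constant on $(s_1,1)$. At all but finitely many points of this interval, the item that follows $P(s)$ has slope $f'(s)$. Hence
\[
f(1)\le f'(1-)\le f'(s_1+)+\eta .
\]
Choose an item $a$ with $\sigma_a(s_1)=f(s_1)$ and $\sigma_a(0)\ge0$ as follows. If $s_1=0$, take $a=A_0(j)$. Otherwise take an item that leaves $P$ at $s_1$. By \eqref{eq:cross}, $f(1)\le q_a+2\eta$.

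If $\sigma_a(-\epsilon)\ge0$, then
\[
q_a\le\frac{f(s_1)}{s_1+\epsilon}\le\frac{s_1f(1)}{s_1+\epsilon}\le\frac{f(1)}{1+\epsilon},
\]
so $f(1)\le2\eta(1+\epsilon)/\epsilon\le4\eta/\epsilon$. If $\sigma_a(-\epsilon)<0$, then $\sigma_a$ meets $f$ at some $s_2\in(-\epsilon,0]$. As $0$ minimises $f$, we have $f'(s_2-)\le0$. Then \eqref{eq:cross} gives $q_a\le\eta$, and $f(1)\le3\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

We drop the index $t$. Let $\iota=\log(LT)$. We first record the accuracy of least squares with biased observations.

\begin{lemma}\label{lem:ls}
Let $X\subset\R^d$ have at most $L^3$ elements, let $\pi$ be a $G$-optimal design for $X$, and let $n\ge d^2$. Suppose that each $x\in X$ is measured $\lceil n\pi(x)\rceil$ times. Suppose that each observation lies in $[-4,4]$ and has conditional mean within $B$ of $\ip{x,\theta_*}$. Then with probability at least $1-T^{-2}$, the least-squares estimator satisfies
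\[
\max_{x\in X}|\ip{x,\hat\theta-\theta_*}|\le B\sqrt{2d}+C\sqrt{d\iota/n}.
\]
\end{lemma}

\begin{proof}
There are at most $2n$ observations $(x_i,Y_i)$. Let $V=\sum_ix_ix_i^\top$ and $\hat\theta=V^\dagger\sum_ix_iY_i$. Each $x\in X$ lies in the range of $V$, so $\ip{x,\hat\theta-\theta_*}=\sum_ic_i(Y_i-\ip{x_i,\theta_*})$ with $c_i=x^\top V^\dagger x_i$. Moreover $\sum_ic_i^2=\norm{x}^2_{V^\dagger}\le d/n$. Bound the bias by Cauchy--Schwarz, and the noise by the Azuma--Hoeffding inequality and a union bound.
\end{proof}

\paragraph{The learner}
Let $C_0$ be a large universal constant, and set
\[
m=\lceil\log_2T\rceil,\qquad r=m+1,\qquad\kappa=\frac1{24r\sqrt d},\qquad\varepsilon_0=\frac{\kappa\mu}8,\qquad\Delta_\ell=2^{-\ell}.
\]
Phase $\ell$ produces a seminorm $\norm{\cdot}_{(\ell)}$ and an estimate $\hat\theta_\ell$.

In phase $0$, let $X$ be the set of vertices of the convex hull of the feature vectors. Each can be put in the first position by a suitable $w$. Measure them as in Lemma~\ref{lem:ls}, using the clicks in that position and $n=d^2+C_0d\iota/\varepsilon_0^2$. Let $\hat\theta_0$ be the estimate, and set $\norm{u}_{(0)}=\max_{a\in\cL}|\ip{a,u}|/\varepsilon_0$.

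In phase $\ell\in[m]$ the learner submits only weights from
\[
\Theta_\ell=\{w:\norm{w-\hat\theta_i}_{(i)}\le r-\ell\text{ for all }0\le i<\ell\}.
\]
These sets are convex and decreasing. A \emph{comparison at position $k$} is a triple $(P,a,b)$ for which there are $w,w'\in\Theta_\ell$ with $A^w(<k)=A^{w'}(<k)=P$, $A^w(k)=a$ and $A^{w'}(k)=b$. The learner keeps numbers $\gamma_1,\dots,\gamma_K$, which start at $1$ and are carried from phase to phase. A comparison at position $k$ is \emph{active} if $\gamma_k>\Delta_\ell$, and its \emph{vector} is $\gamma_k(a-b)$. There are at most $KL^2\le L^3$ distinct vectors. The phase has three steps.
\begin{enumerate}
\item \emph{Design.} Let $X$ be the set of vectors of active comparisons, and find a $G$-optimal design for $X$. For each support point fix an active comparison with that vector, and weights $w,w'$ that realise it.
\item \emph{Calibration.} For each of these comparisons, submit $w$ for $\lceil C_0\iota/(\kappa^2\mu\Delta_\ell)\rceil$ rounds. Let $\hat\chi$ be the click rate at its position $k$, divided by $\ip{a,\hat\theta_0}$. If $\hat\chi<\gamma_k/4$, halve $\gamma_k$ and return to step 1.
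\item \emph{Measurement.} To measure a comparison once, submit $w$ and then $w'$, and record $\gamma_k/\hat\chi$ times the difference of the two clicks at position $k$. Compute $\hat\theta_\ell$ as in Lemma~\ref{lem:ls} with $n=n_\ell=d^2+C_0d\iota/\Delta_\ell^2$. Set $\norm{u}_{(\ell)}=\max_{x\in X}|\ip{x,u}|/\Delta_\ell$.
\end{enumerate}
Since $n_m>T$, the game ends before phase $m$ does. If a step is ever undefined, the learner submits $0$ from then on. This does not happen on the event studied next.

\paragraph{All estimates are accurate}
We show that with probability at least $1-1/T$, every estimate that is computed satisfies
\begin{equation}\label{eq:succ}
\norm{\hat\theta_\ell-\theta_*}_{(\ell)}\le1,\qquad\text{respectively}\qquad
|\hat\chi-\chi(P)|\le\kappa\bar\chi,\quad\text{where }\bar\chi=\max\{\chi(P),\Delta_\ell\}.
\end{equation}
There are at most $T$ estimates, and each uses fresh rounds. So it suffices to show that each fails with conditional probability at most $T^{-2}$ when the earlier ones satisfy \eqref{eq:succ}. For $\hat\theta_0$ this follows from Lemma~\ref{lem:ls} with $B=0$, as every feature vector is a convex combination of vertices. In phase $\ell\ge1$ the earlier estimates give
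\begin{equation}\label{eq:radius}
\theta_*\in\Theta_\ell\qquad\text{and}\qquad\norm{w-\theta_*}_{(i)}\le r\quad\text{for all }w\in\Theta_\ell\text{ and }i<\ell .
\end{equation}

Consider a calibration. By \eqref{eq:radius} with $i=0$, every score is within $r\varepsilon_0\le\mu/4$ of the attractiveness. So the displayed item $a$ has $\alpha(a)\ge\mu/2$, and $|\ip{a,\hat\theta_0}-\alpha(a)|\le\kappa\alpha(a)/4$. By Bernstein's inequality, with probability at least $1-T^{-2}$ the click rate is within $\kappa\bar\chi\alpha(a)/4$ of $\chi(P)\alpha(a)$. Together these imply the second bound in \eqref{eq:succ}.

That bound has two consequences. First, if $\chi(P)>\gamma_k/2$, then $\bar\chi\le2\chi(P)$ and $\hat\chi\ge\chi(P)/2>\gamma_k/4$. So $\gamma_k$ is halved only when $\gamma_k/2\ge\chi(P)\ge\chi_k^*$, and therefore
\begin{equation}\label{eq:gamma}
\gamma_k\ge\chi^*_k\quad\text{at all times.}
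\end{equation}
Second, a comparison that is measured has $\hat\chi\ge\gamma_k/4>\Delta_\ell/4$. With \eqref{eq:succ} this gives $\hat\chi\ge\bar\chi/4$, and hence $|\chi(P)/\hat\chi-1|\le4\kappa$.

Now consider a measurement of $x=\gamma_k(a-b)$. It lies in $[-4,4]$ and has mean $(\chi(P)/\hat\chi)\ip{x,\theta_*}$. We claim that $|\ip{x,\theta_*}|\le2r\Delta_\ell$. This is clear if $\gamma_k\le2\Delta_\ell$, which includes the case $\ell=1$. Otherwise $(P,a,b)$ was an active comparison at the end of phase $\ell-1$, when $\gamma_k$ was at least as large. Since $\ip{x,w}\ge0\ge\ip{x,w'}$, inequality \eqref{eq:radius} gives
\[
|\ip{x,\theta_*}|\le\max\{|\ip{x,w-\theta_*}|,\,|\ip{x,w'-\theta_*}|\}\le r\Delta_{\ell-1},
\]
as claimed. So Lemma~\ref{lem:ls} applies with $B=8\kappa r\Delta_\ell$, and $B\sqrt{2d}\le\Delta_\ell/2$. For large $C_0$ the noise term is also at most $\Delta_\ell/2$. This proves \eqref{eq:succ}.

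\paragraph{The regret of a round}
Assume \eqref{eq:succ}. Let $\ell\ge1$, $w\in\Theta_{\ell+1}$ and $z=\theta_*-w$. By \eqref{eq:radius}, the point $w+sz$ lies in $\Theta_\ell$ for all $s\in[-1/r,1]$. Fix a position $j$ with $\chi^*_j>\Delta_\ell$. By \eqref{eq:gamma}, every comparison of phase $\ell$ at a position $k\le j$ was active, with $\gamma_k\ge\chi^*_j$. Since $\norm{z}_{(\ell)}\le r$, the hypothesis of Lemma~\ref{lem:sup} holds with $\epsilon=1/r$ and $\eta=r\Delta_\ell/\chi^*_j$. The lemma gives
\[
\chi^*_j\big(\alpha(a^*_j)-\alpha(A^w(j))\big)\le4r^2\Delta_\ell .
\]
This is trivially true when $\chi_j^*\le\Delta_\ell$. By \eqref{eq:pos}, each round of phase $\ell$ has regret at most $8r^2K\Delta_\ell$, the case $\ell=1$ being trivial.

\paragraph{The total regret}
Failure of \eqref{eq:succ} contributes at most $K$, and phase $0$ contributes at most $CKd^2r^2\iota/\mu^2$. Each $\gamma_k$ is halved at most $m$ times, so there are at most $2Kmd^2$ calibrations. Each costs at most $Cr^2K\iota/(\kappa^2\mu)$, for a total of $CK^2d^3r^5\iota/\mu$. The measurements cost at most
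\[
\sum_{\ell=1}^m8r^2K\Delta_\ell\min\{T,4n_\ell\}\le Cr^2K\big(d^2+\sqrt{d\iota T}\big).
\]
Since $r\le C\log T$, the theorem follows. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\paragraph{The features}
Let $n\ge2$ and $D=d-1\ge16\log n$. There are unit vectors $u_1,\dots,u_n\in\R^D$ such that
\begin{equation}\label{eq:code}
\ip{u_i,u_j}\le\tfrac12\ \text{ for all }i\ne j,\qquad\sum_{i:\,i\ne j}\ip{u_i,u_j}^2\le8n/D\ \text{ for all }j .
\end{equation}
To see this, draw them independently and uniformly from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, the first property fails with probability at most $\binom n2e^{-D/8}<1/2$. Given $u_j$, the variables $Z_i=\sqrt D\ip{u_i,u_j}$, $i\ne j$, are independent and $1$-subgaussian, so $\E e^{Z_i^2/4}\le\sqrt2$. The second property therefore fails with probability at most $ne^{-2n}2^{n/2}<1/2$. Both proofs use the feature vectors $a_j=(1,u_j)/\sqrt2$.

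\paragraph{The testing argument}
In both proofs there are $n\ge4$ problems, and $a_i$ is the best feature vector in problem $i$. Let $\PP_i$ be the law of the interaction in problem $i$, and let $\PP_0$ be a reference law. Let $T_i$ be the number of rounds in which the first item has feature vector $a_i$. By Pinsker's and Jensen's inequalities,
\begin{equation}\label{eq:test}
\frac1n\sum_i\KL(\PP_0,\PP_i)\le\frac18\quad\Longrightarrow\quad\frac1n\sum_i\E_iT_i\le\frac Tn+\frac T4\le\frac T2 .
\end{equation}
We bound the divergences by the chain rule and the inequality $\KL(\mathrm{Ber}(x),\mathrm{Ber}(y))\le\frac{16}3(x-y)^2$, valid for $y\in[\frac14,\frac34]$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=Kd$ and $\Delta=\sqrt{d/T}/30$. The items are $K$ copies of each $a_j$, with consecutive labels. Every list $A^w$ then consists of the $K$ copies of one vector $a_j$, and we call it list $j$. In problem $i$ let $\theta_*=\sqrt2\,(\frac12,\Delta u_i)$, so that $\alpha(a_j)=\frac12+\Delta\ip{u_i,u_j}$. For a nonempty prefix $P$ let
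\[
\chi(P)=\begin{cases}1/(4\alpha(a_j))&\text{if $P$ consists of copies of a single $a_j$ with $j\ne i$,}\\ 1/(2+2\Delta)&\text{otherwise.}\end{cases}
\]
By \eqref{eq:code}, the first value lies between the second value and $1$. So Assumptions~\ref{as:set}--\ref{as:min} hold. Let the clicks be independent given the list.

On list $j\ne i$, each position after the first is clicked with probability exactly $\frac14$. On list $i$ this probability is $\frac14+\frac{\Delta}{4(1+\Delta)}$. The first position of list $j\ne i$ loses at least $\Delta/2$, so each round on such a list costs at least $K\Delta/5$.

Under $\PP_0$ let the clicks be independent, with mean $\frac12$ in the first position and $\frac14$ elsewhere. Then
\[
\KL(\PP_0,\PP_i)\le\frac{16\Delta^2}3\Big(\sum_j\ip{u_i,u_j}^2\,\E_0T_j+\frac K{16}\,\E_0T_i\Big).
\]
By \eqref{eq:code}, $\frac1n\sum_i\ip{u_i,u_j}^2\le9/D\le18/d$. The average divergence is thus at most $97\Delta^2T/d\le1/8$. By \eqref{eq:test}, some problem has regret at least $K\Delta T/10=K\sqrt{dT}/300$.
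\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Let $n=T$ and $\Delta=T^{-1/(2K)}/12$. The items are $a_1,\dots,a_n$. In problem $i$ let $\theta_*=\sqrt2\,(\frac12-\Delta,\frac\Delta2u_i)$. Then
\[
\alpha(a_j)=\frac{1-y(a_j)}2\in\Big[\frac38,\frac12\Big],\qquad\text{where}\quad y(a_j)=\Delta\big(2-\ip{u_i,u_j}\big).
\]
We have $y(a_i)=\Delta$, and $3\Delta/2\le y(a_j)\le3\Delta\le\frac14$ for $j\ne i$. Let $\chi(P)=\prod_{a\in P}y(a)$, with the single exception $\chi(\{a_i\})=3\Delta/2$. Assumptions~\ref{as:set}--\ref{as:min} hold. Also $\chi_k^*\le4^{1-k}$, so $\Gamma=2$ is valid. By telescoping,
\begin{equation}\label{eq:tot}
\sum_kv(A,k)=\frac12-\frac12\prod_ky(A(k))+\frac\Delta2\,\alpha(A(2))\,\one\{A(1)=a_i\}.
\end{equation}
This lies in $[\frac14,\frac34]$. We can therefore make the clicks mutually exclusive, and the learner then observes a Bernoulli variable with mean \eqref{eq:tot}. The list $A^*$ minimises the product, so each round with $A_t(1)\ne a_i$ costs at least $3\Delta/16\ge\Delta/6$.

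Under $\PP_0$ let every observation be $\mathrm{Ber}(\frac12)$. The product in \eqref{eq:tot} is at most $(3\Delta)^K\le T^{-1/2}/16$, and the last two terms of \eqref{eq:tot} have opposite signs. Hence
\[
\KL(\PP_0,\PP_i)\le\frac{16}3\Big(\frac1{1024}+\frac{\Delta^2}{16}\,\E_0T_i\Big).
\]
As $\frac1n\sum_i\E_0T_i=1$, the average divergence is below $1/8$. By \eqref{eq:test}, some problem has regret at least $\Delta T/12=T^{1-1/(2K)}/144$.
\end{proof}

\end{document}
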